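\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The breakdown point of the kernel-based dual phi divergence estimator:\\ positive definite kernels and sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel-based minimum dual $\varphi$-divergence estimator (MD$\varphi$DE) of Al Mohamad evaluates a kernel density estimator at the observations from which it was built. We ask whether the shape of the kernel affects its resistance to outliers. It does, even as the window tends to zero. For power divergences of index $\gamma\in(0,1)$ and location models on $\R^d$, we find the exact limits of the finite-sample breakdown points under addition and under replacement of observations. The first limit is $1/(1+\kappa^{1/(1-\gamma)})$, where $\kappa$ solves a packing problem attached to the kernel. It equals $1/2$ if and only if the kernel is positive definite. It is thus $1/2$ for the Gaussian kernel, whereas for the uniform and Epanechnikov kernels it is smaller and tends to zero with the dimension. For the Hellinger divergence and the uniform kernel on a ball, it is equivalent to $4/(2^d\Delta_d)$ as $d\to\infty$, where $\Delta_d$ is the optimal density of sphere packings. For positive definite kernels we also give bounds for a fixed window, and show in general models that arbitrary added points act asymptotically as an ordinary contamination acts on the exact divergence.
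\end{abstract}

\section*{Introduction}
Minimum $\varphi$-divergence estimators are used because they can combine efficiency with robustness. In a continuous model $(p_\theta)_{\theta\in\Theta}$, the divergence must first be estimated from the observations $y_1,\dots,y_n$. \cite{Beran} replaces the true density by a kernel estimator $k$. \cite{LV} and \cite{BK} use a dual representation of the divergence. \cite{AM} combines the two ideas, and defines the kernel-based MD$\varphi$DE as a minimizer of
\begin{equation}\label{eq:crit}
\hat D(\theta)=\int\varphi'\Big(\frac{p_\theta}{k}\Big)p_\theta\,dx-\frac1n\sum_{i=1}^n\varphi^{\#}\Big(\frac{p_\theta}{k}\Big)(y_i),\qquad \varphi^\#(t)=t\varphi'(t)-\varphi(t).
\end{equation}
He gives conditions for consistency, and finds a bounded influence function in the Gaussian model for power divergences of index $\gamma\in(0,1)$. His definition allows kernels with compact support. In his simulations the estimator is less sensitive to the kernel than its competitors.

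Global robustness is measured by the breakdown point of \cite{DH}. For the Hellinger distance, \cite{TB} obtain the lower bound $1/4$ for multivariate location and scatter, and \cite{Simpson} obtains $1/2$ for count data. \cite{PB} obtain $1/2$ for a class of $\varphi$-divergences. \cite{Roy23} and \cite{Roy26} give lower bounds for wider families of divergences. These results concern the exact divergence or its plug-in estimate. To our knowledge the breakdown point of the minimizer of \eqref{eq:crit} has not been studied. Since \eqref{eq:crit} estimates the divergence consistently, one would expect the value $1/2$ in location models, whatever the kernel.

We ask whether this is so: \emph{for which kernels does the MD$\varphi$DE keep the breakdown point of the divergence which it estimates?} The answer is that it does so exactly for kernels with a nonnegative Fourier transform. For any other kernel, outliers arranged at the scale of the window make the estimated divergence negative, by an amount which does not vanish with the window. We determine this amount and deduce the exact limiting breakdown points. The effect is invisible if the contaminating law is fixed before $n\to\infty$.

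Some of our tools come from other fields. When $p_\theta$ is constant, the sum in \eqref{eq:crit} is a function of the diversity of order $1-\gamma$ of \cite{LC}. \cite{LM} prove that the maximum diversity does not depend on the order, and relate it to independent sets in graphs. \cite{LR} show that it grows like the volume for the exponential kernel. We use a weighted form of one inequality from this theory, which we prove directly. The link with packings goes through the theorem of \cite{MS}, and our use of positive definite minorants is the idea behind the bounds of \cite{CE}. Comparing an objective function near the data and near a remote cluster is classical, see \cite{Huber}.

Section 1 gives the assumptions and introduces two constants of the kernel. Section 2 computes the breakdown points. Section 3 characterizes the kernels for which nothing is lost, and treats the usual ones. Section 4 gives numerical values and comments.

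\section{The kernel-based MD$\varphi$DE for power divergences}
\subsection{Definitions and assumptions}
Throughout, $\gamma\in(0,1)$ and $\varphi(t)=(t^\gamma-\gamma t+\gamma-1)/(\gamma(\gamma-1))$. The Hellinger divergence is the case $\gamma=1/2$. The divergence between two densities is
\[
D_\varphi(p,f)=\frac{1-B(p,f)}{\gamma(1-\gamma)},\qquad B(p,f)=\int p^\gamma f^{1-\gamma}dx .
\]
We often use the following consequences of H\"older's inequality for nonnegative functions:
\begin{gather*}
B(p,f)\le\|p\|_1^\gamma\|f\|_1^{1-\gamma},\\
|B(p,f)-B(q,f)|\le\|p-q\|_1^\gamma\|f\|_1^{1-\gamma},\qquad
|B(p,f)-B(p,g)|\le\|p\|_1^\gamma\|f-g\|_1^{1-\gamma}.
\end{gather*}
A \emph{discrete measure} is a finite positive measure $\mu$ on $\R^d$ with finite support. Its total mass is $|\mu|$. Put $K_w=w^{-d}K(\cdot/w)$ and $k=K_w*\mu$, and define a measure $\Lambda_w(\mu)$ and a number $A_w(p,\mu)$ by
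\begin{equation}\label{eq:A}
d\Lambda_w(\mu)=\gamma\,k^{1-\gamma}dx+(1-\gamma)\,k^{-\gamma}d\mu,\qquad A_w(p,\mu)=\int p^\gamma\,d\Lambda_w(\mu).
\end{equation}
We have $\varphi'(t)=(t^{\gamma-1}-1)/(\gamma-1)$ and $\varphi^\#(t)=(t^\gamma-1)/\gamma$. Hence, if $P_n$ is the empirical measure,
\[
\hat D(\theta)=\frac{1-A_w(p_\theta,P_n)}{\gamma(1-\gamma)} .
\]
The estimator $\hat\theta$ is therefore a maximizer of $A_w(p_\theta,P_n)$. Our results hold for any choice of maximizer.

For a function $g$, let $\omega_g(r)$ be the integral over $x$ of the oscillation (supremum minus infimum) of $g$ on $x+(-r,r)^d$. The assumptions are the following.
\begin{itemize}
\item[(K)] $K$ is an even Borel probability density, continuous at $0$ and almost everywhere, with $K(0)>0$. The function $(1+\|x\|)^sK(x)$ is bounded for some $s>d/(1-\gamma)$. If $K$ has a continuous version, we use that version.
\item[(P)] $\omega(r):=\sup_\theta\omega_{p_\theta}(r)\to0$ as $r\to0$.
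\item[(W)] The window $w=w_n$ is deterministic, $w_n\to0$ and $nw_n^d\to\infty$.
\end{itemize}
\textbf{Assumptions (K) and (P) hold in the whole paper.} By dominated convergence, $\omega_K(\delta)\to0$ as $\delta\to0$. We write $\tau(R)$ for the integral of $K$ outside $(-R,R)^d$.

An \emph{$\ell$-cell} is a cube $\ell(j+[0,1)^d)$ with $j\in\mathbb Z^d$. The step functions $g_\ell^+$ and $g_\ell^-$ are equal on each $\ell$-cell to the supremum and the infimum of $g$ on that cell, so that $\|g_\ell^+-g_\ell^-\|_1\le\omega_g(\ell)$. In particular $\int(p_\theta)^+_\ell\le1+\omega(\ell)$. Thus the $p_\theta$ are uniformly bounded, and each tends to $0$ at infinity. The histogram $H_\ell\mu$ equals $\mu(C)/\ell^d$ on each $\ell$-cell $C$.

A \emph{location model} is a model $p_\theta=p(\cdot-\theta)$, $\theta\in\R^d$, with $p$ upper semicontinuous. It satisfies (P) if $p$ is almost everywhere continuous and has a bounded, integrable, radially decreasing majorant. By dominated convergence, for fixed $w$ and discrete $\mu$,
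\begin{equation}\label{eq:far}
A_w(p_\theta,\mu)\to0\qquad\text{as }\|\theta\|\to\infty .
\end{equation}
This function of $\theta$ is upper semicontinuous, so $\hat\theta$ exists. The \emph{addition breakdown point} $\eps_n^{\add}$ is the least value of $m/(n+m)$ such that $\hat\theta$ can be made arbitrarily large by adding $m$ points to $y_1,\dots,y_n$. The \emph{replacement breakdown point} $\eps_n^{\rep}$ is the least value of $m/n$ such that this can be done by changing $m$ of the $y_i$. The window is the same for the original and the contaminated sample.

\subsection{Can a sample fit the model better than the model fits itself?}
The exact affinity $B$ is at most $1$, but its estimate $A_w$ need not be. Take $d=1$ and $K=\frac12\ind_{(-1,1)}$, and round a large sample from $p$ to the grid $w\mathbb Z$. A window centered off the grid contains two grid points, so that $k\approx p$ in the integral. A window centered on the grid contains only one, so that $k\approx p/2$ in the sum. We expect $A_w\approx\gamma+(1-\gamma)2^\gamma>1$. Rounded outliers should then outweigh a larger number of good observations.

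To measure the worst such effect, put
\[
V(\mu)=|\Lambda_1(\mu)|,\qquad E_w(\mu)=\iint K_w(x-y)\,d\mu(x)\,d\mu(y).
\]
For $L\ge1$, with suprema over the discrete probability measures on $[0,L)^d$, define
\begin{equation}\label{eq:const}
\kappa_L=\sup_\mu\frac{V(\mu)}{L^{d\gamma}},\qquad \rho_L=\sup_\mu\frac1{L^dE_1(\mu)},\qquad
\kappa=\inf_{L\ge1}\kappa_L,\qquad\rho=\inf_{L\ge1}\rho_L .
\end{equation}
The constant $\kappa$ depends on $K$ and $\gamma$, and it will determine the breakdown points. The constant $\rho$ depends on $K$ only. It is the maximum diversity per unit volume, and it will serve to evaluate $\kappa$.

\subsection{Elementary inequalities}
Write $J_w(p,\mu)=\int(p/k)\,d\mu$, where $k=K_w*\mu$.

\begin{lemma}\label{lem:elem}
Let $\mu$ and $\nu$ be discrete measures, and let $p\ge0$ be a Borel function.
\begin{enumerate}
\item $\Lambda_w(c\mu)=c^{1-\gamma}\Lambda_w(\mu)$ for $c>0$, and $\Lambda_w(\mu+\nu)\le\Lambda_w(\mu)+\Lambda_w(\nu)$.
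\item $\int_S(p/k)^\gamma d\mu\le J_w(p,\mu)^\gamma\mu(S)^{1-\gamma}$ for every set $S$. If $|\mu|=1$, then $A_w(p,\mu)\le\gamma\|p\|_1^\gamma+(1-\gamma)J_w(p,\mu)^\gamma$.
\item $E_w\big((\sqrt p/k)\,\mu\big)\le J_w(p,\mu)$.
\item $\bar\rho:=\sup_L\rho_L$ is finite. If $C$ is a translate of $[0,Lw)^d$ with $L\ge1$, then $\int_Cd\mu/k\le\rho_L\vol(C)$.
\item $\kappa_L$ is finite, and $\kappa_L\to\kappa$ and $\rho_L\to\rho$ as $L\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point 1 holds because $t^{1-\gamma}$ is subadditive and $t^{-\gamma}$ is decreasing. Point 2 is H\"older's inequality. For point 3, put $g=\sqrt p/k$. Since $g(x)g(y)\le(g(x)^2+g(y)^2)/2$ and $K$ is even,
\[
E_w(g\mu)\le\int g^2k\,d\mu=J_w(p,\mu).
\]

For point 4, choose $r_0\le1$ and $c_0>0$ such that $K\ge c_0$ on $(-r_0,r_0)^d$. Then
\begin{equation}\label{eq:energy}
E_1(\mu)\ge c_0\sum_{r_0\text{-cells }C}\mu(C)^2 .
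\end{equation}
At most $(2L/r_0)^d$ of these cells meet $[0,L)^d$, so $\rho_L\le(2/r_0)^d/c_0$. Restricting $\mu$ to $C$ can only increase $\int_Cd\mu/k$. After a translation and a dilation, we may thus suppose that $w=1$ and that $\mu$ is carried by $C=[0,L)^d$. The measure $\mu/k$ has mass $J=\int d\mu/k$. Point 3 with $p=1$ gives $J^2/(\rho_LL^d)\le E_1(\mu/k)\le J$, which is the claim.

For point 5, let $\mu$ be a discrete probability on $[0,L)^d$. By points 2 and 4,
\[
V(\mu)\le\gamma\int\sup_{y\in[0,L)^d}K(x-y)^{1-\gamma}dx+(1-\gamma)(\bar\rho L^d)^\gamma,
\]
which is finite by (K). Now let $\mu$ be a discrete probability on $[0,L')^d$, and split it among $N=\lceil L'/L\rceil^d$ cells of side $L$, with masses $m_j$. Then
\[
V(\mu)\le\kappa_LL^{d\gamma}\sum_jm_j^{1-\gamma}\le\kappa_L(NL^d)^\gamma,\qquad
E_1(\mu)\ge\sum_j\frac{m_j^2}{\rho_LL^d}\ge\frac1{\rho_LNL^d}.
\]
Hence $\limsup_{L'\to\infty}\kappa_{L'}\le\kappa_L$ and $\limsup_{L'\to\infty}\rho_{L'}\le\rho_L$ for every $L$.
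\end{proof}

We need three more facts. First, if $\tilde\mu$ is the image of $\mu$ under $x\mapsto x/w$, then $|\Lambda_w(\mu)|=w^{d\gamma}V(\tilde\mu)$. Second, for a probability $\mu$ on $[0,L)^d$, the value $K*\mu(x)$ is at most a constant times $\operatorname{dist}(x,[0,L)^d)^{-s}$. So for fixed $\delta>0$, uniformly in $\mu$,
\begin{equation}\label{eq:tail}
\int_{\R^d\setminus[-\delta L,(1+\delta)L)^d}(K*\mu)^{1-\gamma}dx=O\big(L^{d-s(1-\gamma)}\big)=o(1)\qquad(L\to\infty).
\end{equation}
Third, let the $y_i$ be i.i.d.\ with law $P$ and density $f$, and let $S$ be a Borel set. If $\ell_n\to0$ and $n\ell_n^d\to\infty$, then
\begin{equation}\label{eq:hist}
\|H_{\ell_n}(\ind_SP_n)-\ind_Sf\|_1\to0\qquad\text{almost surely.}
\end{equation}
This is the classical consistency of the histogram. The mean of $\|H_{\ell_n}(\ind_SP_n)-H_{\ell_n}(\ind_SP)\|_1$ is at most $\sum_C\min\{2P(C),\sqrt{P(C)/n}\}$. This sum tends to $0$, by the Cauchy--Schwarz inequality applied to the cells which meet a large ball. One observation changes the norm by at most $2/n$, so the inequality of \cite{McD} gives almost sure convergence. Finally $H_\ell(\ind_SP)\to\ind_Sf$ in $L^1$ as $\ell\to0$. For fixed $\ell$, the same argument gives $\|H_\ell P_n-H_\ell P\|_1\to0$ almost surely.

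\section{Asymptotic properties and breakdown of the estimator}
We compare two quantities: the value of $A_w$ which the good observations guarantee at the true parameter, and the largest value which outliers can produce elsewhere.

\subsection{The contribution of the good observations}
Adding points may decrease $k^{-\gamma}$, so $A_w$ is not monotone in $\mu$. The dual structure of the criterion nevertheless gives a monotone lower bound.

\begin{lemma}\label{lem:lower}
Let $\mu$ be discrete with $|\mu|\le1$, and let $p\ge0$ with $\|p\|_1\le1$. For all $w,\delta>0$,
\[
A_w(p,\mu)\ge B(p^-_{\delta w},H_{\delta w}\mu)-\omega_K(\delta)^{1-\gamma}.
\]
\end{lemma}
\begin{proof}
Omit the index $\delta w$ and put $h=H\mu$. We have $\|k^+-k^-\|_1\le\omega_k(\delta w)\le\omega_K(\delta)$. Replacing $k$ by $k^+$ increases the first term of $A_w$ by at most $\omega_K(\delta)^{1-\gamma}$, and does not increase the second. Therefore
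\[
A_w(p,\mu)\ge\int_{\{h>0\}}(p^-)^\gamma\Big[\gamma(k^+)^{1-\gamma}+(1-\gamma)\,h\,(k^+)^{-\gamma}\Big]dx-\omega_K(\delta)^{1-\gamma}.
\]
The bracket is at least $h^{1-\gamma}$, by the weighted inequality of arithmetic and geometric means.
\end{proof}

\begin{lemma}\label{lem:clean}
Let $w_n\to0$, and let $\mu_n$ be discrete with $|\mu_n|\le1$. Assume that $H_{\delta w_n}\mu_n\to f$ in $L^1$ for each $\delta\in\{1,\frac12,\frac13,\dots\}$. Then $\sup_\theta|A_{w_n}(p_\theta,\mu_n)-B(p_\theta,f)|\to0$.
\end{lemma}
\begin{proof}
The lower bound follows from Lemma \ref{lem:lower}, on letting $n\to\infty$ and then $\delta\to0$. For the upper bound, keep the notation of that proof and omit the index $n$. Passing from $\mu$ to $h$ moves mass within cells, so $\|k-K_w*h\|_1\le\omega_K(\delta)$. Hence
\[
\|k-f\|_1\le\omega_K(\delta)+\|h-f\|_1+\|K_w*f-f\|_1 .
\]
As $\delta$ is arbitrary, $k\to f$ in $L^1$, and $B(p_\theta,k)\to B(p_\theta,f)$ uniformly in $\theta$.

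It remains to bound the second term of $A_w$. Fix $t\in(0,1)$, and let $S$ be the union of the cells on which $k^-<th$. On $S$ we have $(1-t)h\le h-k^-$, so $(1-t)\mu(S)\le\|h-k\|_1+\omega_K(\delta)$. Point 4 of Lemma \ref{lem:elem}, applied to the $w$-cells, gives $J_w(p_\theta,\mu)\le\bar\rho(1+\omega(w))$. Using $k\ge th$ outside $S$ and point 2 on $S$, we get
\[
\int\Big(\frac{p_\theta}k\Big)^\gamma d\mu\le t^{-\gamma}B(p_\theta^+,h)+\big[\bar\rho(1+\omega(w))\big]^\gamma\Big[\frac{\|h-k\|_1+\omega_K(\delta)}{1-t}\Big]^{1-\gamma}.
\]
Let $n\to\infty$, then $\delta\to0$, then $t\to1$. The right side tends to $B(p_\theta,f)$ uniformly in $\theta$.
\end{proof}

\subsection{The contribution of the outliers}
Let $M_w$ be the supremum of $A_w(p_\theta,Q)$ over all $\theta$ and all discrete probability measures $Q$.

\begin{theorem}\label{th:fit}
We have $M_w\to\kappa$ as $w\to0$. Moreover, assume that:
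\begin{enumerate}
\item $p$ is a density of the model;
\item $w_n\to0$, and the integers $m_n$ satisfy $m_nw_n^d\to\infty$.
\end{enumerate}
Then there are samples of size $m_n$ whose empirical measures $Q_n$ satisfy $A_{w_n}(p,Q_n)\to\kappa$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $L\ge1$. For each $Lw$-cell $C$, let $Q_C$ be the restriction of $Q$ to $C$, and put $k_C=K_w*Q_C$ and $C'=C+(-Lw,Lw)^d$. We have $k=\sum_C\ind_{C'}k_C+k''$, where $k''\ge0$ and $\|k''\|_1\le\tau(L)$. Use the subadditivity of $t^{1-\gamma}$ in the first term of $A_w$, and $k\ge k_C$ in the second. With H\"older's inequality this gives
\begin{align*}
A_w(p_\theta,Q)&\le\sum_C\big(\sup_{C'}p_\theta\big)^\gamma|\Lambda_w(Q_C)|+\tau(L)^{1-\gamma}\\
&\le\kappa_L\sum_C\big(\vol(C)\sup_{C'}p_\theta\big)^\gamma Q(C)^{1-\gamma}+\tau(L)^{1-\gamma}
\le\kappa_L\big(1+\omega(2Lw)\big)^\gamma+\tau(L)^{1-\gamma}.
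\end{align*}
Letting $w\to0$ and then $L\to\infty$, we obtain $\limsup M_w\le\kappa$.

\emph{Construction of the sample.} We may suppose that $\kappa>0$. Fix $0<\delta<\min(1,\kappa/2)$, $a>0$ and a large $L$. For fixed atoms, $V$ is continuous in the positive weights. So there is an empirical measure $\pi$ of $N$ points of $[0,L)^d$, repetitions being allowed, with $V(\pi)\ge(\kappa-\delta)L^{d\gamma}$.

Omit the index $n$ and put $\ell=(1+2\delta)Lw$. Keep the $\ell$-cells $C$ for which $p_C:=\inf_Cp\ge a$. Their total volume is at most $1/a$. Map $[-\delta L,(1+\delta)L)^d$ onto each kept cell by a dilation of ratio $w$ and a translation. Place there $\lfloor mp_C\ell^d/N\rfloor$ copies of the image of the $N$ points. This uses at most $m$ points, because $\sum_Cp_C\ell^d\le1$. Put the remaining points so far away that they contribute at most $L^{d-s}$ to the kernel estimator on the kept cells. Let $Q$ be the resulting empirical measure. Since $m\ell^d\to\infty$, we have, uniformly over the kept cells,
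\[
(1-o(1))\,p_C\ell^d\le Q(C)\le p_C\ell^d .
\]
Define $Q_C$ and $k_C$ as before. By \eqref{eq:tail}, if $L$ is large enough,
\begin{equation}\label{eq:block}
\Lambda_w(Q_C)(C)\ge(\kappa-2\delta)(Lw)^{d\gamma}Q(C)^{1-\gamma}.
\end{equation}

\emph{Interaction between cells.} Atoms in the kept cells $C$ and $C+\ell j$ are at distance at least $2\delta Lw\|j\|_\infty$. Each kept cell has mass at most $\|p\|_\infty(3Lw)^d$, and $\sum_{j\ne0}\|j\|_\infty^{-s}<\infty$. By (K), we thus have $0\le k-k_C\le t$ at the atoms of $Q_C$, where $t=c_1L^{d-s}$ and $c_1$ depends only on $K$, $p$ and $\delta$. At these atoms,
\[
k_C^{-\gamma}-k^{-\gamma}\le k_C^{-\gamma}\Big(1-\frac{k_C}k\Big)\le k_C^{-\gamma}\min\Big(1,\frac t{k_C}\Big)\le\frac{t^{1-\gamma}}{k_C}.
\]
Point 4 of Lemma \ref{lem:elem} then gives $\Lambda_w(Q)(C)\ge\Lambda_w(Q_C)(C)-\bar\rho\,t^{1-\gamma}\ell^d$.

Multiply this inequality by $p_C^\gamma$, use \eqref{eq:block}, and sum over the kept cells. The sum of $p_C\ell^d$ over these cells is at least $\int(p-a)_+-\omega(\ell)$. Hence
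\[
\liminf_{n\to\infty}A_w(p,Q)\ge\frac{\kappa-2\delta}{(1+2\delta)^{d\gamma}}\int(p-a)_+\,dx-\frac{\bar\rho\,\|p\|_\infty^\gamma}{a}\,\big(c_1L^{d-s}\big)^{1-\gamma}.
\]
Let $L\to\infty$, and then $\delta,a\to0$. The supremum of $A_{w_n}(p,\cdot)$ over samples of size $m_n$ has lower limit at least $\kappa$. Together with the upper bound, this proves both claims.
\end{proof}

In other words, the smallest value of the estimated divergence over all samples tends to $-(\kappa-1)/(\gamma(1-\gamma))$, whatever the model.

\subsection{General result}
For $x>0$, put $b_{\add}(x)=1/(1+x^{1/(1-\gamma)})$, and let $b_{\rep}(x)$ be the root in $(0,1)$ of $1-\eps=x\,\eps^{1-\gamma}$. Both functions are strictly decreasing.

\begin{theorem}\label{th:main}
Assume that:
\begin{enumerate}
\item the model is a location model on $\R^d$;
\item the observations $y_1,y_2,\dots$ are i.i.d.\ from a density of the model;
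\item the window satisfies (W).
\end{enumerate}
Then, almost surely,
\[
\eps_n^{\add}\longrightarrow b_{\add}(\kappa)=\frac1{1+\kappa^{1/(1-\gamma)}},\qquad\eps_n^{\rep}\longrightarrow b_{\rep}(\kappa).
\]
\end{theorem}
\begin{proof}
We may suppose that the true density is $p=p_0$. By \eqref{eq:hist} and Lemma \ref{lem:clean}, $\sup_\theta A_w(p_\theta,P_n)\to1$. In particular $\kappa\ge1$, by Theorem \ref{th:fit}. Put $a(\eps)=(1-\eps)^{1-\gamma}$ for addition and $a(\eps)=1-\eps$ for replacement. In both cases the claimed limit is the root of $a(\eps)=\kappa\eps^{1-\gamma}$. The parameters $\eps$, $\delta$ and $r$ below may be taken rational, so only countably many null sets occur.

\emph{No breakdown when $a(\eps)>\kappa\eps^{1-\gamma}$.} Let $\mu$ be the empirical measure of any sample contaminated in a proportion at most $\eps$. Put $h=H_{\delta w}\mu$ and $h_n=H_{\delta w}P_n$. For addition, $h\ge(1-\eps)h_n$. For replacement, $\int\min(h_n,h)\ge1-\eps$. In both cases $B(h_n,h)\ge a(\eps)$. Lemma \ref{lem:lower} gives
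\begin{equation}\label{eq:near}
A_w(p,\mu)\ge a(\eps)-R_n(\delta),\qquad R_n(\delta)=\|h_n-p\|_1^\gamma+\omega(\delta w)^\gamma+\omega_K(\delta)^{1-\gamma}.
\end{equation}
The remainder does not depend on the contamination, and $\lim_{\delta\to0}\limsup_nR_n(\delta)=0$. On the other hand, by point 1 of Lemma \ref{lem:elem},
\begin{equation}\label{eq:remote}
A_w(p_\theta,\mu)\le\max_{I\subset\{1,\dots,n\}}A_w\Big(p_\theta,\frac1n\sum_{i\in I}\delta_{y_i}\Big)+\eps^{1-\gamma}M_w .
\end{equation}
For fixed $n$, the maximum tends to $0$ as $\|\theta\|\to\infty$, by \eqref{eq:far}. For small $\delta$ and all large $n$, Theorem \ref{th:fit} gives $a(\eps)-R_n(\delta)>\eps^{1-\gamma}M_w$. All maximizers then lie in a bounded set which does not depend on the contamination.

\emph{Breakdown when $a(\eps)<\kappa\eps^{1-\gamma}$ and $\eps<1$.} We use $m_n$ outliers, which form a proportion $e_n$ of the contaminated sample, with $e_n\to e\in(0,1)$. Let $Q_n$ be given by Theorem \ref{th:fit}, and let $Q_n^z$ be its translate by $z$. The contaminated empirical measure is $\mu^z=\mu_n'+e_nQ_n^z$, where $\mu_n'$ is the part due to the good observations. Fix $n$ and let $\|z\|\to\infty$. Then $K_w*\mu_n'$ tends to $0$ at the atoms of $Q_n^z$, so
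\begin{equation}\label{eq:attack}
\liminf_{\|z\|\to\infty}A_w(p_z,\mu^z)\ge e_n^{1-\gamma}A_w(p,Q_n).
\end{equation}
For any bounded set $G$, subadditivity and \eqref{eq:far} give
\[
\limsup_{\|z\|\to\infty}\ \sup_{\theta\in G}A_w(p_\theta,\mu^z)\le\sup_{\theta\in\R^d}A_w(p_\theta,\mu_n').
\]
Breakdown therefore occurs for all large $n$ as soon as
\begin{equation}\label{eq:cond}
\limsup_n\ \sup_\theta A_w(p_\theta,\mu_n')<\kappa e^{1-\gamma}.
\end{equation}

For addition, take $e=\eps$ and $\mu_n'=(1-e_n)P_n$. The left side of \eqref{eq:cond} is then $a(\eps)$.

For replacement, let $S$ be the set of $x$ for which the fractional part of $x_1/r$ is less than $1-\eps$. It fills a proportion $1-\eps$ of each $r$-cell, so $|\int_Sp_\theta-(1-\eps)|\le\omega(r)$ for every $\theta$. Replace the observations which fall outside $S$. Then $\mu_n'=\ind_SP_n$ and $|e-\eps|\le\omega(r)$. By \eqref{eq:hist} and Lemma \ref{lem:clean}, the left side of \eqref{eq:cond} equals
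\[
\sup_\theta B(\ind_Sp_\theta,\ind_Sp)\le1-\eps+\omega(r).
\]
So \eqref{eq:cond} holds for small $r$, and $\limsup_n\eps_n^{\rep}\le\eps+\omega(r)$. Let $r\to0$.
\end{proof}

The limits depend neither on the density $p$ nor on the rate of the window.

\begin{remark}\label{rem:beran}
Beran's plug-in estimator maximizes $B(p_\theta,K_w*P_n)$. This criterion is monotone and subadditive in the measure, and is at most $1$. It tends to $1$ on samples from $p_\theta$. The same proof, with kernel estimators in place of histograms, gives the limits $b_{\add}(1)=1/2$ and $b_{\rep}(1)$ for every kernel. Any further loss is thus caused by the dual form of the criterion.
\end{remark}

\begin{remark}
The guarantee is not restricted to location models. Let the data come from $p_{\theta_0}$ in any model, assume (W), and add a proportion $e\le\eps<1$ of arbitrary points. Apply \eqref{eq:near} at $\theta_0$, and apply subadditivity, Lemma \ref{lem:clean} and Theorem \ref{th:fit} at $\hat\theta$. Almost surely and uniformly in the added points, every maximizer satisfies
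\[
B(p_{\hat\theta},p_{\theta_0})\ge1-\kappa\Big(\frac\eps{1-\eps}\Big)^{1-\gamma}-o(1).
\]
The fitted law thus cannot become singular with respect to the true law when $\eps<b_{\add}(\kappa)$.
\end{remark}

\section{The effect of the kernel}
\subsection{Which kernels lose nothing?}
We call $K$ \emph{positive definite} if $\hat K(\xi)=\int K(x)\cos(\xi\cdot x)\,dx\ge0$ for all $\xi$. Since $K$ is bounded, $\hat K$ is then integrable and $K$ is continuous. By Fourier inversion, $E_w$ is then a nonnegative quadratic form on finite signed measures. The Gaussian, Laplace and triangular kernels are positive definite.

\begin{theorem}\label{th:kernel}
The following statements hold.
\begin{enumerate}
\item There is $c>0$, depending on $K$ only, such that
\[
\gamma(c\rho)^\gamma+(1-\gamma)\rho^\gamma\le\kappa\le\gamma+(1-\gamma)\rho^\gamma .
\]
\item If $K$ is positive definite, then $\kappa=\rho=1$. Otherwise $\kappa>1$ and $\rho>1$.
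\end{enumerate}
In particular, the addition breakdown point in Theorem \ref{th:main} tends to $1/2$ if and only if $K$ is positive definite.
\end{theorem}
\begin{proof}
\emph{Point 1.} Let $\mu$ be a discrete probability on $[0,L)^d$, and put $k=K*\mu$. H\"older's inequality and \eqref{eq:tail} give $\int k^{1-\gamma}\le((1+2\delta)L)^{d\gamma}+o(1)$. Lemma \ref{lem:elem} gives $\int k^{-\gamma}d\mu\le(\rho_LL^d)^\gamma$. The upper bound follows on letting $L\to\infty$ and then $\delta\to0$.

Jensen's inequality for the probability measures $k\,dx$ and $\mu$ gives
\[
V(\mu)\ge\gamma\Big(\int k^2\Big)^{-\gamma}+(1-\gamma)E_1(\mu)^{-\gamma}.
\]
Let $m_j$ be the mass of the $r_0$-cell with corner $r_0j$. By (K), $k(x)\le\sum_jm_jG(x-r_0j)$, where $G$ is a constant multiple of $(1+\|x\|)^{-s}$. The sum $\sum_jG(x-r_0j)$ is bounded. By the Cauchy--Schwarz inequality, $\int k^2$ is thus at most a constant times $\sum_jm_j^2$. By \eqref{eq:energy}, $\int k^2\le E_1(\mu)/c$ for some $c=c(K)>0$. Take the supremum over $\mu$ and let $L\to\infty$ to get the lower bound.

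\emph{Point 2, positive definite kernels.} Let $\sigma$ be Lebesgue measure on $[-\delta L,(1+\delta)L)^d$. Then $K*\sigma\ge1-\tau(\delta L)$ on $[0,L)^d$. The Cauchy--Schwarz inequality for $E_1$ gives
\[
(1-\tau(\delta L))^2\le\Big(\int K*\sigma\,d\mu\Big)^2\le E_1(\sigma)E_1(\mu)\le((1+2\delta)L)^dE_1(\mu).
\]
Hence $\rho\le1$. We show below that $\kappa\ge1$ for every kernel. Point 1 then forces $\kappa=\rho=1$.

\emph{Point 2, lower bound on $\kappa$.} Let $K$ be any kernel. Take $\xi\ne0$ and $0\le t\le1/2$. Put $\lambda=\hat K(\xi)$ and $f(x)=1+t\cos(\xi\cdot x)$, so that $K*f=1+\lambda t\cos(\xi\cdot x)$. Let $\mu_L$ have density $f$ on $[0,L)^d$, and define $V(\mu_L)$ through \eqref{eq:A}.

Choose discrete measures $\mu^{(i)}$ on $[0,L)^d$, of mass $|\mu_L|$, which converge weakly to $\mu_L$. The kernel is bounded and almost everywhere continuous, and $\mu_L$ has a density. So $K*\mu^{(i)}(x_i)\to K*\mu_L(x)$ whenever $x_i\to x$. The convergence is therefore uniform on the closed cube, where the limit is continuous and positive. This gives the convergence of the second term of $V$. With Fatou's lemma for the first term,
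\begin{equation}\label{eq:smooth}
V(\mu_L)\le\liminf_iV(\mu^{(i)})\le|\mu_L|^{1-\gamma}\kappa_LL^{d\gamma}.
\end{equation}
On $[\sqrt L,L-\sqrt L]^d$ we have $|K*\mu_L-K*f|\le2\tau(\sqrt L)$. Also $|\mu_L|/L^d\to1$. Divide \eqref{eq:smooth} by $L^d$ and let $L\to\infty$:
\[
\kappa\ge\frac1{2\pi}\int_0^{2\pi}\Big[\gamma(1+\lambda t\cos u)^{1-\gamma}+(1-\gamma)\frac{1+t\cos u}{(1+\lambda t\cos u)^\gamma}\Big]du .
\]
The choice $t=0$ gives $\kappa\ge1$. Up to terms of third order in $(y,z)$,
\[
\gamma(1+z)^{1-\gamma}+(1-\gamma)(1+y)(1+z)^{-\gamma}=1+(1-\gamma)y+\gamma(1-\gamma)\big(z^2/2-yz\big).
\]
With $y=t\cos u$ and $z=\lambda y$, we obtain
\[
\kappa\ge1+\frac{\gamma(1-\gamma)}4(\lambda^2-2\lambda)\,t^2+O(t^3).
\]
If $K$ is not positive definite, choose $\xi$ with $\lambda<0$ and take $t>0$ small. Then $\kappa>1$, and $\rho>1$ by point 1.
\end{proof}

Point 1 determines $\kappa$ from $\rho$ to within $\gamma$. It also gives $\kappa=1+\gamma\log\rho+O(\gamma^2)$ for a fixed kernel, and hence
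\begin{equation}\label{eq:slope}
b_{\add}(\kappa)=\frac12-\frac\gamma4\log\rho+O(\gamma^2)\qquad(\gamma\to0).
\end{equation}

\subsection{Case of positive definite kernels}
For these kernels more can be said. The first result does not require a small window.

\begin{theorem}\label{th:fixed}
Assume that:
\begin{enumerate}
\item $K$ is positive definite and the window $w$ is fixed;
\item for each $\theta$ there is a finite signed measure $\sigma$ with $\sqrt{p_\theta}\le K_w*\sigma$ and $E_w(\sigma)\le N$.
\end{enumerate}
Put $M=\gamma+(1-\gamma)N^\gamma$. Then $M_w\le M$, that is, $\hat D(\theta)\ge-(N^\gamma-1)/\gamma$ for every sample and every $\theta$. Under assumptions 1 and 2 of Theorem \ref{th:main}, we have almost surely $\liminf\eps_n^{\add}\ge b_{\add}(M)$ and $\liminf\eps_n^{\rep}\ge b_{\rep}(M)$.
\end{theorem}
\begin{proof}
Let $Q$ be a discrete probability. Put $k=K_w*Q$, $J=J_w(p_\theta,Q)$ and $\nu=(\sqrt{p_\theta}/k)Q$. By the Cauchy--Schwarz inequality and point 3 of Lemma \ref{lem:elem},
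\[
J=\int\sqrt{p_\theta}\,d\nu\le\int K_w*\sigma\,d\nu\le\sqrt{E_w(\sigma)E_w(\nu)}\le\sqrt{NJ}.
\]
So $J\le N$, and point 2 of the same lemma gives $M_w\le M$. For fixed $w$ we have $\limsup_n\|H_{\delta w}P_n-p\|_1\le\omega(\delta w)$. Hence $\lim_{\delta\to0}\limsup_nR_n(\delta)=0$ still holds in \eqref{eq:near}. Comparing \eqref{eq:near} with \eqref{eq:remote} excludes breakdown for large $n$ whenever $a(\eps)>M\eps^{1-\gamma}$.
\end{proof}

\begin{example}
Let $g_v$ be the density of $\mathcal N(0,vI_d)$. Take $p=K=g_1$ and $w^2<2$. Then $\sqrt p=(8\pi)^{d/4}g_2=K_w*\sigma$, where $\sigma$ has density $(8\pi)^{d/4}g_{2-w^2}$. Hence
\[
N=(8\pi)^{d/2}g_{4-w^2}(0)=(1-w^2/4)^{-d/2}.
\]
For $d=1$, $\gamma=1/2$ and any fixed $w\le1/2$, we get $\liminf\eps_n^{\add}\ge0.495$. This covers the windows $0.35$ to $0.43$ reported by \cite{AM} for Gaussian samples.
\end{example}

The second result describes the whole criterion, in any model and for any true density. The added points may depend on the good observations and on the window.

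\begin{theorem}\label{th:huber}
Assume that:
\begin{enumerate}
\item $K$ is positive definite and the window satisfies (W);
\item the observations are i.i.d.\ with a density $f$, which need not belong to the model.
\end{enumerate}
Then, almost surely,
\begin{equation}\label{eq:huber}
\sup_{e,\,Q}\ \inf_g\ \sup_\theta\Big|A_w\big(p_\theta,(1-e)P_n+eQ\big)-B\big(p_\theta,(1-e)f+eg\big)\Big|\longrightarrow0,
\end{equation}
where $e\in[0,1]$, $Q$ is a discrete probability and $g$ is a probability density. If $K$ is not positive definite, then \eqref{eq:huber} fails in every location model, for every fixed $e\in(0,1)$.
\end{theorem}
\begin{proof}
All remainders below are uniform in $e$ and $Q$. Put $\mu=(1-e)P_n+eQ$. Fix an integer $L$ and put $\ell=Lw$. Define a step function $u$ by $u^{1-\gamma}=H_\ell\Lambda_w(\mu)$. If $q\ge0$ is constant on the $\ell$-cells, then $A_w(q,\mu)=B(q,u)$.

We first bound the mass of $u$. By points 2 and 4 of Lemma \ref{lem:elem}, and since $\rho_L\ge1$, such a $q$ satisfies $B(q,u)\le(\rho_L\|q\|_1)^\gamma$. Taking for $q$ the restriction of $u$ to finitely many cells, we find
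\[
\|u\|_1\le\rho_L^{\gamma/(1-\gamma)}=:1+\eta_L .
\]
By Theorem \ref{th:kernel}, $\eta_L\to0$ as $L\to\infty$. Both $A_w(p_\theta,\mu)$ and $B(p_\theta,u)$ lie between $B((p_\theta)_\ell^-,u)$ and $B((p_\theta)_\ell^+,u)$. They thus differ by at most $\omega(\ell)^\gamma(1+\eta_L)^{1-\gamma}=o(1)$.

We next show that $u$ nearly dominates $(1-e)f$. Put $F=(1-e)H_\ell(f\,dx)$ and $q=F\ind_{\{u<F\}}$. If $1/\delta$ is an integer, then $q$ is constant on the $\delta w$-cells. Lemma \ref{lem:lower} and \eqref{eq:hist} give
\[
B(q,u)\ge B\big(q,(1-e)H_{\delta w}P_n\big)-\omega_K(\delta)^{1-\gamma}\ge\|q\|_1-o(1)-\omega_K(\delta)^{1-\gamma}.
\]
On the other hand, $F^\gamma u^{1-\gamma}\le\gamma F+(1-\gamma)u$ implies $B(q,u)\le\|q\|_1-(1-\gamma)\int(F-u)_+$. As $\delta$ is arbitrary, $\int(F-u)_+=o(1)$. Therefore $\int((1-e)f-u)_+=o(1)$.

It follows that $(u-(1-e)f)_+$ has integral at most $e+\eta_L+o(1)$. Multiplying it by a suitable constant in $[0,1]$, we obtain $v\ge0$ with
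\[
\|v\|_1\le e,\qquad\|u-(1-e)f-v\|_1\le\eta_L+o(1).
\]
Complete $v$ to a function $eg$ by spreading the missing mass over a set of volume $1/n$. This changes $B$ by at most $(\sup_\theta\|p_\theta\|_\infty/n)^\gamma$. The upper limit of the left side of \eqref{eq:huber} is thus at most $\eta_L^{1-\gamma}$. Let $L\to\infty$.

For the converse, take $Q=Q_n^z$ and $\theta=z$ as in \eqref{eq:attack}, with $z=z_n$ large enough. The first term in \eqref{eq:huber} is at least $\kappa e^{1-\gamma}-o(1)$. For every $g$, the second is at most $B(p_z,f)+e^{1-\gamma}=e^{1-\gamma}+o(1)$. Since $\kappa>1$, the difference does not tend to $0$.
\end{proof}

Thus, with a positive definite kernel, $\hat\theta$ minimizes up to $o(1)$ the exact divergence to some density $(1-e)f+eg$, with the same proportion $e$. Any bias bound for such approximate minimizers applies to the MD$\varphi$DE under arbitrary added points.

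\subsection{Case of the uniform and Epanechnikov kernels}
Let $v_d$ be the volume of the unit ball. Let $\Delta_d$ be the optimal density of packings of $\R^d$ by equal balls.

\begin{theorem}\label{th:pack}
The following statements hold.
\begin{enumerate}
\item For the uniform kernel on the cube, $K=2^{-d}\ind_{(-1,1)^d}$, we have $\rho=2^d$ and $\kappa=\gamma+(1-\gamma)2^{d\gamma}$.
\item For the product Epanechnikov kernel, $K(x)=\prod_i\frac34(1-x_i^2)_+$, we have $\rho=(4/3)^d$ and
\[
\kappa\ge\gamma\Big(\int_0^1\big[\tfrac34+\tfrac32x(1-x)\big]^{1-\gamma}dx\Big)^d+(1-\gamma)(4/3)^{d\gamma}.
\]
\item For the uniform kernel on the ball, $K(x)=v_d^{-1}\ind_{\{\|x\|<1\}}$, we have $\rho=2^d\Delta_d$.
\item For the spherical Epanechnikov kernel, $K(x)=\frac{d+2}{2v_d}(1-\|x\|^2)_+$, we have
\[
\frac2{d+2}\,2^d\Delta_d\le\rho\le(1+2/d)^{d/2}\,2^d\Delta_d .
\]
\end{enumerate}
\end{theorem}
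\begin{proof}
By \eqref{eq:const}, $K\ge aK'$ implies $\rho(K)\le\rho(K')/a$. Since $\rho=\lim\rho_L$, a dilation of the kernel does not change $\rho$.

The kernel $T(x)=\prod_i(1-|x_i|)_+$ is positive definite, so $\rho(T)=1$. In cases 1 and 2 we have $K\ge K(0)T$, and hence $\rho\le1/K(0)$. Let $L$ be an integer, and let $\mu$ be uniform on $\mathbb Z^d\cap[0,L)^d$. At its atoms, $K*\mu=K(0)L^{-d}$. This gives $\rho\ge1/K(0)$. On $[0,L-1]^d$, the function $L^dK*\mu$ equals $1$ almost everywhere in case 1. In case 2 it equals $\prod_i[\frac34+\frac32u_i(1-u_i)]$, where $u_i$ is the fractional part of $x_i$. Computing $V(\mu)$ gives the two lower bounds on $\kappa$. In case 1 this bound meets the upper bound of Theorem \ref{th:kernel}.

For case 3 we use the theorem of \cite{MS}. If a finite graph has adjacency matrix $Z$ and independence number $\alpha$, it states that the minimum of $x^t(I+Z)x$ over probability vectors is $1/\alpha$. Apply it to any finite subset of $[0,L)^d$, joining distinct points at distance less than $1$. It gives $\rho_L=v_d\alpha_L/L^d$, where $\alpha_L$ is the largest number of points of $[0,L)^d$ with mutual distances at least $1$. Such points are the centers of a packing by balls of radius $1/2$. Hence $2^{-d}v_d\alpha_L/L^d\to\Delta_d$.

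For case 4, let $U$ be the kernel of case 3, and put $r^2=d/(d+2)$. Then $r^dU_r\le K\le\frac{d+2}2U$, and both bounds follow by comparison.
\end{proof}

\cite{Klartag} proves that $2^d\Delta_d\ge c'd^2$ for a universal constant $c'>0$. So $\rho\to\infty$ as $d\to\infty$ for all four kernels. By Theorems \ref{th:main} and \ref{th:kernel}, for fixed $\gamma$, both limiting breakdown points tend to zero, and
\[
b_{\add}(\kappa)\sim b_{\rep}(\kappa)\sim\big[(1-\gamma)\rho^\gamma\big]^{-1/(1-\gamma)}\qquad(d\to\infty).
\]
For the Hellinger divergence the right side is $4/\rho$. It equals $4\cdot2^{-d}$ for the cube, $4(3/4)^d$ for the product Epanechnikov kernel, and $4/(2^d\Delta_d)$ for the ball.

\begin{remark}
For the ball, \eqref{eq:slope} gives an exact identity in every dimension:
\[
\Delta_d=2^{-d}\exp\Big(\lim_{\gamma\to0}\frac{2-4\,b_{\add}(\kappa)}\gamma\Big).
\]
An explicit evaluation of the breakdown point for all $\gamma$ would therefore solve the sphere packing problem in dimension $d$. This is why Theorem \ref{th:main} is stated in terms of a variational constant.
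\end{remark}

\section{Numerical values and concluding remarks}
Table \ref{tab} evaluates the formulas above for the Hellinger divergence. It uses $\Delta_8=\pi^4/384$ \citep{Via} and $\Delta_{24}=\pi^{12}/12!$ \citep{CKMRV}. The intervals come from Theorems \ref{th:kernel} and \ref{th:pack}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Kernel & $d$ & $\kappa$ & Addition & Replacement\\
\hline\hline
Any positive definite kernel & any & $1$ & $1/2$ & $(3-\sqrt5)/2\approx0.382$\\
\hline
Epanechnikov & $1$ & $[1.0765,\,1.0774]$ & $0.463$ & $0.357$\\
Uniform & $1$ & $(1+\sqrt2)/2$ & $0.407$ & $0.319$\\
Uniform on the square & $2$ & $3/2$ & $4/13$ & $1/4$\\
Uniform on the ball & $8$ & $[4.02,\,4.53]$ & $[0.046,\,0.059]$ & $[0.044,\,0.056]$\\
Uniform on the ball & $24$ & $[89.9,\,90.5]$ & $1.2\times10^{-4}$ & $1.2\times10^{-4}$\\
\hline
\end{tabular}
\caption{Limiting breakdown points of the kernel-based MD$\varphi$DE for $\gamma=1/2$, as $n\to\infty$ with $d$ fixed. By Remark \ref{rem:beran}, Beran's estimator has the values of the first row for every kernel.}
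\label{tab}
\end{table}

\begin{itemize}
\item The kernel-based MD$\varphi$DE should be used with a positive definite kernel. The Gaussian kernel in the simulations of \cite{AM} is one. If compact support is wanted, the triangular kernel or a self-convolution $K*K$ will do. The condition $\hat K\ge0$ also appears in the admissibility theorem of \cite{Cline} for the integrated squared error.
\item Criterion \eqref{eq:crit} has the form of the influence-function estimators of \cite{Kand}, who omit $y_i$ when computing $k(y_i)$. Here that modification would destroy robustness. Take a location model and an everywhere positive kernel, and add one point $z$. As $\|z\|\to\infty$, the coefficient of $p_\theta(z)^\gamma$ tends to infinity, while the other terms stay bounded. The maximizer then leaves every bounded set.
\item Assumption (P) allows a scale parameter which is bounded away from zero. Some such restriction is needed: if $p_\theta(y_1)$ is unbounded in $\theta$, then \eqref{eq:crit} has no global minimum.
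\item We have not treated windows chosen from the contaminated data, asymmetric kernels, or divergences other than the power divergences with $\gamma\in(0,1)$.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Al Mohamad(2015)]{AM} D.~Al Mohamad. Towards a better understanding of the dual representation of phi divergences. arXiv:1506.02166, 2015.
\bibitem[Beran(1977)]{Beran} R.~Beran. Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.}, 5:445--463, 1977.
\bibitem[Broniatowski and Keziou(2006)]{BK} M.~Broniatowski and A.~Keziou. Minimization of $\varphi$-divergences on sets of signed measures. \emph{Studia Sci. Math. Hungar.}, 43:403--442, 2006.
\bibitem[Cline(1988)]{Cline} D.~B.~H. Cline. Admissible kernel estimators of a multivariate density. \emph{Ann. Statist.}, 16:1421--1427, 1988.
\bibitem[Cohn and Elkies(2003)]{CE} H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. \emph{Ann. of Math.}, 157:689--714, 2003.
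\bibitem[Cohn et~al.(2017)]{CKMRV} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko and M.~Viazovska. The sphere packing problem in dimension 24. \emph{Ann. of Math.}, 185:1017--1033, 2017.
\bibitem[Donoho and Huber(1983)]{DH} D.~L. Donoho and P.~J. Huber. The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, 1983.
\bibitem[Huber(1984)]{Huber} P.~J. Huber. Finite sample breakdown of M- and P-estimators. \emph{Ann. Statist.}, 12:119--126, 1984.
\bibitem[Kandasamy et~al.(2015)]{Kand} K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman and J.~Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. In \emph{Advances in Neural Information Processing Systems 28}, 2015.
\bibitem[Klartag(2025)]{Klartag} B.~Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042, 2025.
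\bibitem[Leinster and Cobbold(2012)]{LC} T.~Leinster and C.~A. Cobbold. Measuring diversity: the importance of species similarity. \emph{Ecology}, 93:477--489, 2012.
\bibitem[Leinster and Meckes(2016)]{LM} T.~Leinster and M.~W. Meckes. Maximizing diversity in biology and beyond. \emph{Entropy}, 18:88, 2016.
\bibitem[Leinster and Roff(2019)]{LR} T.~Leinster and E.~Roff. The maximum entropy of a metric space. arXiv:1908.11184, 2019.
\bibitem[Liese and Vajda(2006)]{LV} F.~Liese and I.~Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory}, 52:4394--4412, 2006.
\bibitem[McDiarmid(1989)]{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press, 1989.
\bibitem[Motzkin and Straus(1965)]{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.
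\bibitem[Park and Basu(2004)]{PB} C.~Park and A.~Basu. Minimum disparity estimation: asymptotic normality and breakdown point results. \emph{Bull. Inform. Cybernet.}, 36:19--33, 2004.
\bibitem[Roy et~al.(2023)]{Roy23} S.~Roy, A.~Sarkar, A.~Ghosh and A.~Basu. Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466, 2023.
\bibitem[Roy et~al.(2026)]{Roy26} S.~Roy, S.~Basu, A.~Ghosh and A.~Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.
\bibitem[Simpson(1987)]{Simpson} D.~G. Simpson. Minimum Hellinger distance estimation for the analysis of count data. \emph{J. Amer. Statist. Assoc.}, 82:802--807, 1987.
\bibitem[Tamura and Boos(1986)]{TB} R.~N. Tamura and D.~D. Boos. Minimum Hellinger distance estimation for multivariate location and covariance. \emph{J. Amer. Statist. Assoc.}, 81:223--229, 1986.
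\bibitem[Viazovska(2017)]{Via} M.~Viazovska. The sphere packing problem in dimension 8. \emph{Ann. of Math.}, 185:991--1015, 2017.
\end{thebibliography}

\end{document}
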